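# A Short Proof of Order Determination for Functions of Finite Markov Chains

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Suppose that a stationary, finite valued process $\{Y_t\}$ is a probabilistic function of an unobserved Markov chain with $n$ states. The order determination problem is to recover $n$ from one long trajectory. Finesso and Baras [1] maximize the likelihood separately for each model size $k$, over a parameter set $\Theta'_\delta$, and select the size with the largest maximum. Their main result [1, Theorem 3.7] states that almost surely this choice is eventually $n$.

The statement needs a correction. The argument of [1] invokes compactness of $\Theta'_\delta$, but two of the conditions defining this set are open. **For the set as printed the theorem is false**, so it cannot be proved in its literal form. We prove the following.

* The full conclusion holds, with no penalty term, on every compact subset of $\Theta'_\delta$ containing the true parameter. More generally it holds whenever the likelihood gap on which [1] relies is actually present (Theorem 3.3 and Remark 3.4).
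* On the whole of $\Theta'_\delta$ the conclusion holds for every true parameter once a vanishing penalty is subtracted (Theorem 3.5).
* With neither change, the estimator is almost surely wrong for all large samples. This happens for every true model with $n\ge2$ as soon as the prior bound $K=1/\delta$ on the order is large (Proposition 4.1).

The difficulty in results of this kind is to show that wrong models lose to the true one by an exponential factor, uniformly in the parameter. The route outlined in [1], whose details are deferred to a report that we have not consulted, follows Baum and Petrie [2], [3]. It constructs a limiting log-likelihood from the predictor given the infinite past, identifies its maximizers, and then needs uniform convergence. Leroux [4] obtains the limit from Kingman's theorem. The most direct earlier argument known to us is that of Douc, Moulines, Olsson and van Handel [5], who treat far more general models. They dispense with the limit at wrong parameters, but still use the Shannon–McMillan–Breiman theorem, Birkhoff's theorem, a large deviation bound and a relative entropy inequality.

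Our proof uses none of these. We never show that a log-likelihood converges, even at the true parameter. The Cauchy–Schwarz inequality gives a one-line recursion for the Hellinger affinity of two models, and an entrywise comparison of matrices makes the resulting bound uniform. The only limit theorems needed are the convergence of the powers of a positive stochastic matrix and the Borel–Cantelli lemma.

The ingredients are classical. Affinity bounds for likelihood ratios are standard in Le Cam's theory [6], the finite covering is Wald's [7], and inequality (3.2) below is the usual $\psi$-mixing of a positive chain. Exponentially reliable discrimination between two fixed models is also known; see [8]. Penalized order estimators were developed by Finesso and Baras in later work [9], [10], and related estimators by Kieffer [11] and Liu and Narayan [12]. Gassiat and Boucheron [13] obtained error exponents by large deviations, and Fuh and Pang [14] treat general state spaces under regularity conditions. That overfitted likelihood ratios can diverge was shown by Gassiat and Keribin [15]. Our contribution is the short proof, together with a direct disproof of the uncorrected statement.

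Section 2 describes the models and proves their identifiability. Section 3 proves consistency. Section 4, on which nothing else depends, shows that the correction is needed. We write $\mathbf r=\{1,\dots,r\}$ for the alphabet, $\mathbf r^*$ for the set of finite words including the empty one, $|w|$ for the length of a word, and $\mathbf 1$ for a column of ones. Inequalities between matrices are entrywise.

## 2. The class of models

**Definition 2.1.** A *model of size $k$* is a triple $\theta=(k,A,B)$, where $A\in\mathbb R^{k\times k}$ and $B\in\mathbb R^{k\times r}$ are stochastic matrices with positive entries. Let $\pi$ be the invariant probability row vector of $A$. For $\varepsilon\in\mathbf r$ and $w=\varepsilon_1\cdots\varepsilon_T\in\mathbf r^*$ put

$$B_\varepsilon:=\operatorname{diag}(b_{1\varepsilon},\dots,b_{k\varepsilon}),\qquad M(\varepsilon):=AB_\varepsilon,\qquad M(w):=M(\varepsilon_1)\cdots M(\varepsilon_T).$$

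The *pdf* of the model is $p_\theta(w):=\pi M(w)\mathbf 1$. Note that $\sum_{|v|=g}M(v)=A^g$.

**Definition 2.2.** Let $\Theta'$ consist of the models for which $A$ is invertible and some $B_\varepsilon$ has distinct diagonal entries. For fixed $\delta>0$ and $K\in\mathbb N$ put

$$D:=\{\theta;\ k\le K,\ a_{ij}\ge\delta,\ b_{j\varepsilon}\ge\delta\ \ \forall i,j,\varepsilon\},\qquad \Theta'_\delta:=D\cap\Theta'.$$

For $S\subset D$ we denote by $S_k$ the models of size $k$ in $S$. We regard $D$ as the disjoint union of the compact sets $D_1,\dots,D_K$.

The observations are generated by a model $\theta_0=(n,A^0,B^0)\in\Theta'_\delta$, with pdf $p_0$ and law $P_0$. In [1] it is also assumed that $\theta_0$ is *regular*: for each $\varepsilon$, some matrix $[p_0(s_i\varepsilon t_j)]$ with $s_i,t_j\in\mathbf r^*$ has rank $n$. This turns out to be automatic.

**Theorem 2.3.** *Let $\theta_0\in\Theta'$ have size $n$, and let $\theta$ be any model of size $k$ with $p_\theta=p_0$. Then:*

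*i) $\theta_0$ is regular;*

*ii) $k\ge n$, with equality if $\theta\in\Theta'$;*

*iii) if $k=n$, then $\theta$ is obtained from $\theta_0$ by permuting the states.*

*Proof.* The span of the columns $M^0(t)\mathbf 1$, $t\in\mathbf r^*$, is invariant under each $M^0(\varepsilon)$. It is therefore invariant under their sum $A^0$, hence under $(A^0)^{-1}$, hence under $B^0_\varepsilon=(A^0)^{-1}M^0(\varepsilon)$. So it contains all the vectors $(B^0_\varepsilon)^m\mathbf 1$. When $B^0_\varepsilon$ has distinct diagonal entries these span $\mathbb R^n$, by Vandermonde's determinant. Since $\pi^0$ is positive, the same argument shows that the rows $\pi^0M^0(s)$ span $\mathbb R^n$.

Choose words $s_1,\dots,s_n$ and $t_1,\dots,t_n$ such that the matrix $R_0$ with rows $\pi^0M^0(s_i)$ and the matrix $W_0$ with columns $M^0(t_j)\mathbf 1$ are invertible. Form $R\in\mathbb R^{n\times k}$ and $W\in\mathbb R^{k\times n}$ from $\theta$ with the same words. For every word $w$,

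$$RM(w)W=[p_0(s_iwt_j)]=R_0M^0(w)W_0. \tag{2.1}$$

The right side has rank $n$. This gives i) and $k\ge n$. If $\theta\in\Theta'$, exchanging the two models gives $k=n$.

For iii) put $Q:=R_0^{-1}R$. The empty word in (2.1) gives $Q^{-1}=WW_0^{-1}$, so $QM(\varepsilon)Q^{-1}=M^0(\varepsilon)$. Summing over $\varepsilon$ gives $QAQ^{-1}=A^0$, and consequently $QB_\varepsilon=B^0_\varepsilon Q$, that is,

$$q_{ij}(b_{j\varepsilon}-b^0_{i\varepsilon})=0.$$

For some $\varepsilon$ the numbers $b^0_{i\varepsilon}$ are distinct, so each column of $Q$ has at most one nonzero entry. Moreover $Q$ is invertible, and $R\mathbf 1=[p_0(s_i)]=R_0\mathbf 1$ gives $Q\mathbf 1=\mathbf 1$. Hence $Q$ is a permutation matrix. ∎

**Remark 2.4.** This contains [1, Theorem 2.9]. Only part ii) is used in Section 3. The rank argument goes back to Gilbert [16]; for uniqueness up to permutation see [3], [17]. Identifiability with no regularity assumption was proved in [18] by means of Kruskal's theorem.

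## 3. Order determination

Every model in $D$ has $\pi_j=\sum_i\pi_ia_{ij}\ge\delta$. Thus $\pi'\le\delta^{-1}\pi$ for any two models $\theta,\theta'\in D_k$, and multiplying nonnegative matrices gives

$$M'(\varepsilon)\le\lambda M(\varepsilon)\ \ \forall\varepsilon\quad\Longrightarrow\quad p_{\theta'}(w)\le\delta^{-1}\lambda^{|w|}p_\theta(w)\ \ \forall w. \tag{3.1}$$

We first treat one wrong model, and then use (3.1) to treat its neighbors.

**Lemma 3.1.** *If $p_\theta\ne p_0$, then the affinity*

$$\rho_T:=\sum_{|w|=T}\sqrt{p_\theta(w)p_0(w)}$$

*tends to zero exponentially fast.*

*Proof.* By Cauchy–Schwarz, $\rho_T\le1$ for all $T$, and $\rho_\ell<1$ for a length $\ell$ at which the two pdfs differ. Choose $\lambda>1$ with $\lambda\rho_\ell<1$. Since $A^g$ converges to the positive matrix $\mathbf 1\pi$, we can choose $g$ with $A^g\le\lambda\mathbf 1\pi$ and likewise $(A^0)^g\le\lambda\mathbf 1\pi^0$. Then

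$$\sum_{|v|=g}p_\theta(uvw)=\pi M(u)A^gM(w)\mathbf 1\le\lambda\,p_\theta(u)\,p_\theta(w), \tag{3.2}$$

and the same holds for $p_0$. Applying Cauchy–Schwarz to the sum over $v$,

$$\rho_{\ell+g+T}=\sum_{|u|=\ell}\ \sum_{|w|=T}\ \sum_{|v|=g}\sqrt{p_\theta(uvw)\,p_0(uvw)}\ \le\ \lambda\rho_\ell\,\rho_T .$$

Hence $\rho_T\le(\lambda\rho_\ell)^{\lfloor T/(\ell+g)\rfloor}$. ∎

**Lemma 3.2.** *Let $C\subset D$ be compact, with $p_\theta\neq p_0$ for all $\theta\in C$. There is $\eta>0$ such that the statement*

$$p_\theta(Y_1^T)\le e^{-\eta T}p_0(Y_1^T)\qquad\forall\theta\in C \tag{3.3}$$

*fails with probability $O(e^{-\eta T})$. In particular, almost surely (3.3) holds for all large $T$.*

*Proof.* Fix $\theta\in C$, of size $k$. By Lemma 3.1, $\rho_T=O(e^{-2\eta T})$ for some $\eta>0$. As the matrices $M(\varepsilon)$ are positive,

$$U:=\{\theta'\in D_k;\ M'(\varepsilon)<e^{\eta}M(\varepsilon)\ \ \forall\varepsilon\}$$

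is an open neighborhood of $\theta$ in $D$. Call a word $w$ of length $T$ *bad* if $p_{\theta'}(w)>e^{-\eta T}p_0(w)$ for some $\theta'\in U$. By (3.1) a bad word satisfies $p_0(w)\le\delta^{-1}e^{2\eta T}p_\theta(w)$, and therefore

$$p_0(w)\le\delta^{-1/2}e^{\eta T}\sqrt{p_\theta(w)p_0(w)}.$$

So the bad words have total probability at most $\delta^{-1/2}e^{\eta T}\rho_T=O(e^{-\eta T})$. Cover $C$ by finitely many such neighborhoods and take the smallest of their constants $\eta$. The last assertion follows from the Borel–Cantelli lemma. ∎

Let $S$ be the parameter set used for estimation, with $\theta_0\in S\subset\Theta'_\delta$, and let $\bar S$ be its closure in $D$. With the convention $\sup\emptyset=-\infty$, define

$$h_{k,T}:=\sup_{\theta\in S_k}\frac1T\log p_\theta(Y_1^T),\qquad 1\le k\le K.$$

**Theorem 3.3.** *Suppose that $S$ is compact or, more generally, that*

$$p_\theta\ne p_0\quad\text{for every }\theta\in\bar S\text{ of size greater than }n. \tag{3.4}$$

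*Then $\arg\max_k h_{k,T}$ is a strongly consistent estimator of $n$: almost surely there is $T_0$ such that $n$ is the only maximizer for all $T\ge T_0$. Moreover, the probability of error decays exponentially in $T$.*

*Proof.* If $S$ is compact, then $\bar S\subset\Theta'$ and (3.4) follows from Theorem 2.3 ii). By the same theorem, no model of size less than $n$ has pdf $p_0$. So Lemma 3.2 applies to the compact set $C:=\bar S\setminus D_n$. Whenever (3.3) holds, every $k\neq n$ satisfies

$$h_{k,T}\le\frac1T\log p_0(Y_1^T)-\eta\le h_{n,T}-\eta.\qquad∎$$

**Remark 3.4.** In [1] the theorem is deduced from the gap $h_k<h(\theta_0)$ for $k\ne n$ (Theorem 3.3 and Corollary 3.4 there). Here $h(\theta)$ is the almost sure limit of $T^{-1}\log p_\theta(Y_1^T)$, and $h_k$ is its supremum on $S_k$. This gap implies (3.4). Indeed, suppose that $\theta'\in\bar S$ has size $k$ and pdf $p_0$. For each $\lambda>1$ some $\theta\in S_k$ satisfies the hypothesis of (3.1), so $h_k\ge h(\theta_0)-\log\lambda$, and there is no gap. Thus Theorem 3.3 covers every case in which the gap asserted in [1] exists, including those with $S=\Theta'_\delta$.

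When (3.4) is not available, a penalty takes its place. The only additional step is to bound the sum of the maximized likelihoods, a device from universal coding [19]. We do not optimize the constant; see [13] for sharper results.

**Theorem 3.5.** *Let $S=\Theta'_\delta$ and $d:=K(K+r)$. Suppose that $c_T\to0$ and $Tc_T\ge(d+2)\log T$. Then almost surely, for all large $T$, the only maximizer of $h_{k,T}-kc_T$ is $k=n$.*

*Proof.* By Theorem 2.3 ii), Lemma 3.2 applies to $D_1\cup\dots\cup D_{n-1}$. Eventually $h_{k,T}\le h_{n,T}-\eta$ for all $k<n$, and these sizes are excluded because $c_T\to0$.

Now classify the models in $D$ by their size and by the integer parts of all the numbers $T\log a_{ij}$ and $T\log b_{j\varepsilon}$. There are $O(T^d)$ classes, and (3.1) applies with $\lambda=e^{2/T}$ to any two members of one class. Put $L(w):=\sup_{\theta\in D}p_\theta(w)$. Comparing each model with one representative of its class gives

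$$\sum_{|w|=T}L(w)=O(T^d).$$

If some $k>n$ scores at least as well as $n$, then $L(Y_1^T)\ge e^{Tc_T}p_0(Y_1^T)\ge T^{d+2}p_0(Y_1^T)$. This has probability at most $T^{-d-2}\sum_{|w|=T}L(w)=O(T^{-2})$, and the Borel–Cantelli lemma finishes the proof. ∎

## 4. The need for a correction

Splitting a state in two changes the size of a model without changing its pdf. The split model lies outside $\Theta'$, but it is a limit of points of $\Theta'$, and so (3.4) can fail. We show that the larger size then wins strictly under the hypotheses below, so that no rule for breaking ties can save the estimator.

**Proposition 4.1.** *Let $S=\Theta'_\delta$ and $2\le n<K$. Suppose that $a^0_{ij}>2\delta$ and $b^0_{j\varepsilon}>\delta$ for all $i,j,\varepsilon$. Then almost surely $h_{n+1,T}>h_{n,T}$ for all large $T$.*

With the choice $\delta=1/K$ of [1], every $\theta_0\in\Theta'$ with $n\ge2$ satisfies these hypotheses for large $K$. A concrete instance is

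$$K=7,\qquad A^0=B^0=\begin{pmatrix}2/3&1/3\\1/3&2/3\end{pmatrix}.$$

*Proof.* **Step 1: density.** The hypotheses give $r\ge2$, $r\delta<1$ and $(n+1)\delta<1$. So $D_{n+1}$ is a convex set with nonempty interior in the affine space of pairs $(A,B)$ with unit row sums. The polynomial $\det A\prod_{i<j}(b_{i1}-b_{j1})$ is not identically zero on that space, hence $S_{n+1}$ is dense in $D_{n+1}$. The likelihood is continuous in $\theta$. It therefore suffices to find a point of $D_{n+1}$ whose likelihood exceeds the maximum over $D_n$.

**Step 2: the maximizer of size $n$.** Write $y=y_1\cdots y_T$ for the data, and let $\theta=(n,A,B)$ maximize $p_\theta(y)$ on $D_n$. Let $C$ consist of the points of $D_n$ having some $a_{ij}\le2\delta$, or some $b_{j\varepsilon}=\delta$, or all rows of $B$ equal. This set is compact and contains no permutation of $\theta_0$. By Theorem 2.3 iii) and Lemma 3.2, almost surely $\theta\notin C$ for all large $T$.

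Each symbol has conditional probability at least $\delta$ at every step, so almost surely all symbols occur in $y_1^{T-1}$ for large $T$. Fix a $T$ for which both properties hold. There is then a first time $\tau<T$ such that column $y_\tau$ of $B$ is not constant. Choose a state $j$ that maximizes $b_{jy_\tau}$.

**Step 3: splitting the state $j$.** Let $\{X_t\}_{t\in\mathbb Z}$ be the stationary chain of $\theta$. We attach labels $\sigma_t$, which do not affect its transitions. If $X_t\ne j$, then $\sigma_t=0$. If $X_t=j$, then $\sigma_t=\pm1$ with probabilities $\frac12\big(1\pm(\alpha+\beta\sigma_{t-1})\big)$. The pair $(X_t,\sigma_t)$ is a Markov chain with $n+1$ states, which we take stationary. Let it emit $\varepsilon$ with probability

$$b_{X_t\varepsilon}\big(1+x\sigma_tf(\varepsilon)\big),\qquad f(\varepsilon):=1_{\{\varepsilon=y_T\}}-b_{jy_T}.$$

Since $\sum_\varepsilon b_{j\varepsilon}f(\varepsilon)=0$ and $\theta\notin C$, this defines a model $\tilde\theta\in D_{n+1}$ for all small $\alpha,\beta,x$. Given the whole path $X$,

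$$E[\sigma_t|X]=1_{\{X_t=j\}}\big(\alpha+\beta E[\sigma_{t-1}|X]\big)=\alpha\sum_{m\ge0}\beta^m1_{\{X_{t-m}=\dots=X_t=j\}}.$$

Expanding $p_{\tilde\theta}(y)=E\prod_{t=1}^Tb_{X_ty_t}(1+x\sigma_tf(y_t))$ in $x$ therefore gives

$$\frac{p_{\tilde\theta}(y)}{p_\theta(y)}=1+x\alpha\sum_{m\ge0}G_m\beta^m+O(x^2), \tag{4.1}$$

where

$$G_m:=\sum_{t=1}^Tf(y_t)\,P_\theta[X_{t-m}=\dots=X_t=j\mid y],\qquad |G_m|\le T.$$

**Step 4: the $G_m$ do not all vanish.** Put $\kappa_s:=P_\theta[X_s=j\mid X_{s+1}=j,\ y_1^s]$, where $y_1^s$ is empty for $s\le0$. By the Markov property, the $t$-th term of $G_{m+1}$ is $\kappa_{t-m-1}$ times the $t$-th term of $G_m$.

For $s<\tau$ the word $y_1^s$ has the same probability along every hidden path, so $\kappa_s=\pi_ja_{jj}/\pi_j=a_{jj}$. By the choice of $\tau$ and $j$,

$$\kappa_\tau=\frac{\pi_jb_{jy_\tau}a_{jj}}{\sum_i\pi_ib_{iy_\tau}a_{ij}}>a_{jj}.$$

Take $m=T-\tau-1$. Then $t-m-1<\tau$ for every $t<T$, so only the last term survives in

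$$G_{m+1}-a_{jj}G_m=(1-b_{jy_T})(\kappa_\tau-a_{jj})\,P_\theta[X_{\tau+1}=\dots=X_T=j\mid y]>0.$$

The power series in (4.1) is thus not identically zero. Choose a small $\beta$ at which it does not vanish, a small $\alpha\ne0$, and then a small $x$ of the appropriate sign. This gives $p_{\tilde\theta}(y)>p_\theta(y)$. ∎
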